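# The Maximal Complexity of Theorems of a Given Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2005, Calude and Jürgensen related provability to the difference between the program-size complexity of a sentence and its length. Grenet then proposed bounds for the complexity of theorems, between half their length and their length, and asked how far they can be improved. We determine the maximal complexity of a theorem of length $n$, including its second-order term. Theorems are closed first-order formulae over a finite signature, function symbols and connectives have arity at most two, and a variable is a letter followed by a numeric identifier. With binary identifiers, which is Grenet's convention, the maximum is
$$hn-(\Psi+o(1))\,n^{1/h}(\log n)^{1-1/h}$$
bits. Here $h>1$ is the entropy of the syntax, and $\Psi$ is an explicit, positive, non-constant periodic function of $\log(n/\log n)$. We treat all the other bases as well. For unary identifiers, the second term has order $(\log n)^2$. It follows that the constant $1/2$ in Grenet's condition on linear acceptable measures has to be replaced by $h/\log i$, where $i$ is the size of the alphabet. This is about $0.366$ for a usual notation of arithmetic.

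## 1. Introduction

In 1974, Chaitin [1] suggested that a theory cannot prove statements much more complex than itself. Calude and Jürgensen [2] formalized this with the measure $\delta(x)=H(x)-|x|$, where $H$ is the program-size complexity, and showed that $\delta$ is bounded above on theorems. (See Salehi [3] for a criticism of this reading of Chaitin's principle.) Grenet [4] generalized $\delta$ to a class of *acceptable complexity measures*. His study of the linear ones rests on the estimate
$$\tfrac12|x|+O(1)\le H_i(x)\le |x|+O(1),\tag{1.1}$$
stated in [4, Lemma 3.4] for theorems $x$ written with $i$ letters. The first open question of [4] is whether these bounds can be improved, that is, how much the regularities of formulae allow us to compress them. Grenet adds that the answer seems to depend heavily on the language.

The lower bound in (1.1) cannot hold for every theorem, since some long theorems have logarithmic complexity. Its proof, credited in [4] to Nies, exhibits particular theorems whose variables have random identifiers. The quantity to estimate is thus the *maximal* complexity of a theorem of length $n$.

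We estimate it for the class of languages of Definition 2.1, which contains the usual notations for arithmetic and for set theory. With binary identifiers, the maximum is
$$hn-\Theta\big(n^{1/h}(\log n)^{1-1/h}\big)$$
bits, and Theorem 3.3 gives an asymptotic equivalent of the second term. The language enters only through a few explicit constants. In particular, the exponent of the second term is the reciprocal of the coefficient of the first.

The second term appears because a sentence may only use the variables it has bound. Roughly, binding the $m$ shortest variables costs about $m\log m$ bits, and doing without the others costs about $nm^{1-h}$ bits. The two costs balance when $m$ has order $(n/\log n)^{1/h}$. The best choice is to bind all the variables up to some number of digits, and this causes the oscillation.

The proof counts sentences. The leading term $hn$ is within reach of the symbolic method [5], and our main contribution is the second term. The closest work is by Bendkowski [6], who follows work on $\lambda$-terms [7]. He counts sentences written with unary De Bruijn indices, and finds that they form a constant fraction of all formulae, so that no such term appears. He notes that his analysis does not immediately apply to binary indices or to named variables up to renaming. Bodini [8] counts closed monadic formulae up to renaming, with names of length zero, and their number is superexponential. We know of no earlier estimate beyond the exponential order when the names are part of the string.

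We borrow three ideas. The comparison of an infinite system of equations with one limiting equation is the starting point of [6, 7]. Lower bounds obtained by placing binders above a large tree appear in [9]. Padding a sentence into a tautology is used in [3, 6].

Section 2 fixes the notations. Section 3 defines the constants of a syntax and states the main theorem. Sections 4 and 5 prove the lower and upper bounds on the number of sentences, and Section 6 combines them. Section 7 gives the consequences for acceptable measures.

## 2. Prerequisites and notations

We write $\log$ for $\log_2$, and $f\asymp f'$ when $f/f'$ stays between two positive constants. The alphabet $X_i$ has $i$ letters, and $|x|$ is the length of $x\in X_i^*$. The program-size complexity $H_i$ is defined with a universal self-delimiting machine on $X_i$. Fewer than $2^{t+1}$ binary strings satisfy $H_2(y)\le t$, and $\sum_y2^{-H_2(y)}\le1$.

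A *Gödel numbering* is a computable injection $g:X_i^*\to X_2^*$. For any such $g$, we have $H_2(g(x))=\log i\cdot H_i(x)+O(1)$ [4, Theorem 3.2]. We therefore measure complexity in bits, by $H_2(g(x))$.

**Definition 2.1.** Let $b\ge1$. A *syntax of base $b$* is a first-order language written over $X_i$ as follows.

1. The variables are $v_1,v_2,\dots$. The variable $v_j$ is the letter $v$ followed by $j$ in base $b$, without leading zeros. If $b=1$, it is $v$ followed by $j$ strokes, which we also call digits.
2. There are finitely many constants, function symbols of arity 1 or 2, relation symbols of positive arity including $=$, and connectives of arity 1 or 2 including $\vee$. The quantifiers are $\forall$ and possibly $\exists$.
3. Each of these symbols has a fixed pattern, in which each argument is written once, together with at least one fixed letter. The arguments of a quantifier are a variable and a formula. Terms and formulae are uniquely readable.

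Formulae are strings, and are not identified up to renaming. As usual, a quantifier may be vacuous or may bind a variable again. A *sentence* is a formula without free variables, and $S_n$ is the number of sentences of length $n$. The set $\mathcal T$ of *theorems* may be any set of sentences that contains the logically valid ones.

The *weight* at $z>0$ of a set of strings is the sum of $z^{|x|}$ over the set. There are $m_k$ variables with at most $k$ digits, where $m_k=b^k-1$ if $b\ge2$ and $m_k=k$ if $b=1$. Put $N_k=m_k-m_{k-1}$, so that $N_k\asymp b^k$. The set of all variables, and the set of those with at most $k$ digits, have respective weights
$$W(z)=\frac{N_1z^2}{1-bz},\qquad W_k(z)=W(z)\big(1-(bz)^k\big).$$

Give each symbol the weight $z^\ell$, where $\ell$ is the number of fixed letters in its pattern. We denote by

- $p_0(z),p_1(z),p_2(z)$ the total weights of the function symbols of arity $0,1,2$;
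- $c_1(z),c_2(z)$ those of the connectives of arity $1,2$;
- $q(z)$ that of the quantifiers;
- $A(z,T)$ the sum of $z^\ell T^{\text{arity}}$ over the relation symbols.

Let $T(z,u)$ and $G(z,u)$ be the least solutions in $[0,\infty]$ of
$$T=u+p_0+p_1T+p_2T^2,\qquad G=A(z,T)+(c_1+qW)G+c_2G^2.\tag{2.1}$$
Suppose that $u$ is the weight of a set $V$ of variables. Then $T(z,u)$ is the weight of the terms whose variables lie in $V$. Likewise, $G(z,u)$ is the weight of the formulae whose *atoms* only contain variables of $V$. The quantifiers of these formulae are unrestricted. Both $T$ and $G$ are power series in $z,u$ with non-negative coefficients.

The discriminants of (2.1) are
$$D_T=(1-p_1)^2-4p_2(u+p_0),\qquad D_G=(1-c_1-qW)^2-4c_2A(z,T).$$
For $z,u>0$, the value $T$ is finite exactly when $p_1<1$ and $D_T\ge0$. The value $G$ is finite exactly when, in addition, $bz<1$, $c_1+qW<1$ and $D_G\ge0$. In that case we put
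$$\Delta(z,u)=1-c_1-qW-2c_2G=\sqrt{D_G}.\tag{2.2}$$

## 3. The constants of a syntax

Let $r\in(0,1]$ be the radius of convergence of $G(z,W(z))$, which counts all formulae. The *entropy* of the syntax is $h=\log(1/r)$.

By (2.1), we have $G\le1/c_2$ whenever $G$ is finite. So the series converges at $r$, by monotone convergence. Hence $w=W(r)$ is finite and $\beta=br<1$. At least one discriminant vanishes at $(r,w)$, since otherwise the series would converge beyond $r$.

**Definition 3.1.** The *type* of the syntax, the function $D$ and the constants $\tau$ and $\theta=1-\tau$ are given by the following table.

| Type | At $(r,w)$ | $D$ | $\tau$ | $\theta$ |
|---|---|---|---|---|
| I | $D_G=0<D_T$ | $D_G$ | $1/2$ | $1/2$ |
| II | $D_T=0<D_G$ | $D_T$ | $0$ | $1$ |
| III | $D_T=D_G=0$ | $D_T$ | $1/4$ | $3/4$ |

In types II and III we have $p_2\neq0$, because $p_1(r)<1$. In all types, $D$ is analytic near $(r,w)$. The formulae for the discriminants show that $\partial_uD$ and $\frac{d}{dz}D(z,W(z))$ are negative there. We put
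$$\kappa=\frac{\partial_uD(r,w)}{r\,\frac{d}{dz}D(z,W(z))\big|_{z=r}}>0,\qquad\lambda=\frac{\kappa}{\ln2}.$$
Thus, for some $\alpha>0$ and for $z=r(1+t)$,
$$D(z,W(z)-e)=\alpha(\kappa e-t)+O(t^2+e^2).\tag{3.1}$$

The next lemma describes what happens when the atoms are denied a set of variables of small weight $e$.

**Lemma 3.2.** *Fix $\eta\in(0,1)$. If $e>0$ is small enough and $r\le z\le r(1+(1-\eta)\kappa e)$, then $G(z,W(z)-e)$ is finite and*
$$\Delta(z,W(z)-e)\asymp e^\tau,$$
*with constants depending only on $\eta$ and the syntax. Moreover, $G(z,W(z)-e)\to G(r,w)$ as $e\to0$, uniformly in $z$.*

*Proof.* By (3.1), $D$ is positive and $D\asymp e$ at this point.

In type I, $D_T$ stays positive and $D_G\asymp e$. In type II, $D_T$ is positive and $D_G$ is close to a positive constant. In type III,
$$T=\frac{1-p_1-\sqrt{D_T}}{2p_2}=T(r,w)-\frac{\sqrt{D_T}}{2p_2(r)}+O(e).$$
As $\partial_TA>0$, this gives $D_G=c\sqrt{D_T}+O(e)$ with $c>0$. So $D_G\asymp e^{1/2}$.

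In each type, $G$ is therefore finite, and (2.2) gives both the estimate and the convergence. ∎

We now define the second-order term. If $b\ge2$, let $\gamma=(\log b)/h$. It lies in $(0,1)$ because $\beta<1$. Put
$$\Lambda(n)=\begin{cases}\displaystyle\min_{k\in\mathbb N}\big\{\lambda w\,n\beta^k+\theta(1-\gamma)\,b^k\log n\big\}&\text{if }b\ge2,\\[8pt]\displaystyle\frac{\theta}{2h}(\log n)^2&\text{if }b=1.\end{cases}\tag{3.2}$$

For $b\ge2$ we have $\beta=b^{1-1/\gamma}$, so the minimum is attained with $b^k\asymp(n/\log n)^\gamma$. For large $n$, substitution gives
$$\Lambda(n)=n^\gamma(\log n)^{1-\gamma}\,\Psi\Big(\frac1h\log\frac n{\log n}\Big),\qquad\Psi(x)=\min_{k\in\mathbb Z}\psi(k-x),\tag{3.3}$$
where $\psi(y)=\lambda w\beta^y+\theta(1-\gamma)b^y$. The function $\Psi$ is positive and continuous, with period 1. It is not constant, since it is piecewise strictly convex. For $b=2$, we have $\gamma=1/h$.

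**Theorem 3.3.** *Consider a syntax of base $b\ge1$, a set $\mathcal T$ of sentences containing the logically valid ones, and a Gödel numbering $g$. Then*
$$\log S_n=hn-(1+o(1))\Lambda(n)\tag{3.4}$$
*and*
$$\max\{H_2(g(x)):x\in\mathcal T,\ |x|=n\}=hn-(1+o(1))\Lambda(n).\tag{3.5}$$
*Furthermore, all but a fraction $O(1/n)$ of the theorems of length $n$ have complexity $hn-(1+o(1))\Lambda(n)$.*

The proof is in Section 6. We first give two examples.

**Example 3.4.** Write arithmetic with binary identifiers and the patterns
$$0,\quad St,\quad(t+t'),\quad(t\times t'),\quad(t=t'),\quad\neg\varphi,\quad(\varphi\circ\varphi'),\quad\forall v_j\varphi,\quad\exists v_j\varphi,$$
where $\circ\in\{\wedge,\vee,\to\}$. The two digits are distinct from the constant $0$, so $i=16$. Here $p_0=p_1=c_1=z$, $p_2=2z^3$, $c_2=3z^3$, $q=2z$ and $A=z^3T^2$. The equation $D_G(z,W(z))=0$ becomes
$$1-z-2zW=\tfrac{\sqrt3}{2}\big(1-z-\sqrt{D_T}\big),\qquad D_T=(1-z)^2-8z^3(z+W).$$
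The left side is the larger at $z=0.362$ and the smaller at $z=0.363$, and $D_T>0.08$ at both points. So the type is I, and $h\approx1.466$. The maximal complexity is $hn-\Theta(n^\gamma(\log n)^{1-\gamma})$ with $\gamma\approx0.682$.

In the units of (1.1), this is about $0.366\,n$. For this syntax, the lower bound in (1.1) thus fails for *every* long theorem. The reason is that a random binary identifier is compressible as a string over sixteen letters.

**Example 3.5.** Write the same language in Polish notation, so that $i=14$, $p_2=2z$, $c_2=3z$ and $A=zT^2$. Then $D_T(z,W(z))$ first vanishes at the positive root of $6z^2+3z-1$. At this root, $c_1+qW<1$ and $D_G\approx0.083>0$. So the type is II and
$$h=\log\frac{3+\sqrt{33}}2\approx2.128.$$
This gives $\gamma\approx0.470$ and $h/\log i\approx0.559$.

Two more functions will be needed. They measure the weight of the long variables and the cost of binding the short ones:
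$$E(m)=\sum_{j>m}r^{|v_j|},\qquad L(m)=\sum_{j=1}^m\log\frac1{E(j)}.$$
Put $\varepsilon_k=E(m_k)=w\beta^k$. If $v_j$ has $k$ digits, then $\varepsilon_k\le E(j)\le\varepsilon_{k-1}$. Consequently,
$$\begin{aligned}E(m)&\asymp m^{1-1/\gamma},&L(m)&\sim(1/\gamma-1)\,m\log m&&\text{if }b\ge2,\\E(m)&=w2^{-hm},&L(m)&\sim hm^2/2&&\text{if }b=1.\end{aligned}\tag{3.6}$$

## 4. The lower bound

We build sentences in two parts. An outer part binds all the variables with at most $K$ digits, and an inner part uses them freely. Call a formula a *$k$-formula* if its atoms only contain variables with at most $k$ digits.

**Proposition 4.1.** *Let $K=K(n)\to\infty$ be such that $n\varepsilon_K/m_K\to\infty$. Then*
$$\log S_n\ge hn-(\lambda+o(1))\,n\varepsilon_K-\theta L(m_K)-O(\log n).$$

For the inner part, we need an estimate that is uniform in the number of digits.

**Lemma 4.2.** *There are a constant $C$ and numbers $r_k=r(1+(\kappa+o(1))\varepsilon_k)$ with the following property. For all $k$ and $n$ larger than some constant, there are at least $r_k^{-n}n^{-C}$ $k$-formulae of length $n$.*

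*Proof.* Let $z=r(1+t)$ with $0\le t\le2\kappa\varepsilon_k$. As $k\varepsilon_k\to0$, we have
$$W(z)-W_k(z)=W(z)(bz)^k=(1+o(1))\varepsilon_k.$$
By (3.1), $D(z,W_k(z))=\alpha(\kappa\varepsilon_k-t)+o(\varepsilon_k)$. So this function has a zero $r_k$ of the announced form.

Let $Y(z)=G(z,W_k(z))$ in type I, and $Y(z)=T(z,W_k(z))$ otherwise. Write the corresponding equation of (2.1) as $Y=y_0+y_1Y+y_2Y^2$. The $y_j$ are series with non-negative coefficients and no constant term, and only $y_0$ depends on $k$. There is a fixed $R>r$ at which they are bounded uniformly in $k$, with $y_1(R)<1$. In type I, this uses $D_T(r,w)>0$.

Put $B=4y_0y_2/(1-y_1)^2$. Expanding with the Catalan numbers, we get
$$Y=\frac{y_0}{1-y_1}\sum_{l\ge0}\frac1{l+1}\binom{2l}l4^{-l}B^l.$$
The series $y_0$ contains a monomial $z^d$ with $d$ independent of $k$, which comes from the atom $v_1=v_1$ or from the term $v_1$. Hence, coefficient by coefficient,
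$$Y\ge z^d\sum_{l\ge0}\frac{B^l}{(l+1)(2l+1)}.\tag{4.1}$$

Since $D$ vanishes at $r_k$, we have $B(r_k)=1$. Let $\xi_1,\xi_2,\dots$ be independent positive integers with $\Pr(\xi_j=s)=r_k^s[z^s]B$. Then $\Pr(\xi_j>s)\le B(R)(r_k/R)^s$. So for some $s=O(\log n)$ independent of $k$, all of $\xi_1,\dots,\xi_n$ are at most $s$ with probability at least $1/2$.

Let $d'$ be a constant. In that event, and for large $n$, one of the sums $\xi_1+\dots+\xi_l$ with $l\le n$ lies in $(n-d'-s,\,n-d']$. Some integer $n'$ in this interval therefore satisfies
$$\sum_{l\le n}\Pr(\xi_1+\dots+\xi_l=n')\ge\frac1{2s}.$$
By (4.1), it follows that
$$[z^{n'+d}]Y\ge r_k^{-n'}n^{-3}\ge r_k^{-n}n^{-C}.$$

In types II and III, turn each term $t$ counted here into the atom $t=v_1$. In all types, then apply one quantifier $\forall v_j$, choosing the length of $v_j$ so that the result has length $n$. This is possible if $d'$ is large enough, because variables have every length from 2 on. We obtain distinct $k$-formulae. ∎

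For the outer part, a plain string of quantifiers would only give the proposition with $1$ in place of $\theta$. We gain the difference by inserting connectives between the quantifiers.

*Proof of Proposition 4.1.* A *context* is a formula with one hole $\square$, of length zero, in place of a subformula. A *$k$-step* is a context of one of three forms:

- a unary connective applied to $\square$;
- a quantifier on a variable with at most $k$ digits, applied to $\square$;
- a binary connective applied to $\square$ and a $k$-formula, in either order.

The $k$-steps have weight $\sigma_k=c_1+qW_k+2c_2G(z,W_k)$. So
$$1-\sigma_k=\Delta(z,W_k)+q\,(W-W_k).$$

Fix a large constant $k_0$, and put $z_K=r(1+\kappa\varepsilon_K/2)$. Let $K$ be large, $k_0\le k\le K$ and $r\le z\le z_K$. Since $K\varepsilon_K\to0$, the number $e=W(z)-W_k(z)$ lies in $[\varepsilon_k,2\varepsilon_k]$. Lemma 3.2 with $\eta=1/2$ then gives
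$$1-\sigma_k(z)\asymp\varepsilon_k^\tau,\tag{4.2}$$
uniformly in $k$, $K$ and $z$.

Consider the following contexts, described from the root to the hole. First come the quantifiers $\forall v_1,\dots,\forall v_{m_{k_0}}$. Then, for each $k=k_0+1,\dots,K$ in turn, come $N_k$ *blocks*. Such a block is a finite sequence of $(k-1)$-steps, followed by $\forall v$ for a variable $v$ with exactly $k$ digits. Each of these $N_k$ variables ends one block, and their order is arbitrary.

The context determines its blocks, because a $(k-1)$-step has no quantifier on a $k$-digit variable above its hole. So the weight of these contexts is
$$P(z)=z^{\ell_0}\prod_{k=k_0+1}^KN_k!\left(\frac{z^{\ell_1+k}}{1-\sigma_{k-1}(z)}\right)^{N_k}$$
for some constants $\ell_0,\ell_1$. We have $N_k!\ge(N_k/3)^{N_k}$ and $N_kr^k\asymp\varepsilon_k\asymp\varepsilon_{k-1}$. With (4.2), this gives
$$\log P(r)\ge-(1-\tau)\sum_{k\le K}N_k\log\frac1{\varepsilon_k}-O(m_K)=-\theta L(m_K)-O(m_K).\tag{4.3}$$

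We next discard the long contexts. By (4.2) and $(z_K/r)^K=O(1)$, we have $P(z_K)\le2^{O(m_K)}P(r)$. So the contexts longer than $n/2$ have weight at $r$ at most
$$(r/z_K)^{n/2}P(z_K)\le2^{O(m_K)-cn\varepsilon_K}P(r),$$
for some $c>0$. By hypothesis, this is at most $P(r)/2$ for large $n$.

Fill a context of length $\ell\le n/2$ with a $K$-formula of length $n-\ell$. The result is a sentence. Indeed, a $(k-1)$-step is only used below quantifiers on all the variables with fewer than $k$ digits, and the hole lies below quantifiers on all those with at most $K$ digits. A sentence of length $n$ has at most $n$ occurrences of subformulae, so it is obtained at most $n$ times.

By Lemma 4.2 and $r_K\ge r$, we get
$$S_n\ge n^{-C-1}\sum_{\ell\le n/2}r_K^{\ell-n}[z^\ell]P\ge\tfrac12n^{-C-1}r_K^{-n}P(r).$$
Finally, $\log(1/r_K)=h-(\lambda+o(1))\varepsilon_K$ and $m_K=o(n\varepsilon_K)$. We conclude with (4.3). ∎

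## 5. The upper bound

We now show that no other arrangement of quantifiers does substantially better. The *binding depth* of a sentence is the largest number of distinct variables quantified above one occurrence of an atom. Let $S_{n,m}$ be the number of sentences of length $n$ and binding depth $m$.

**Proposition 5.1.** *For every $\eta\in(0,1)$, there are $m^*$ and $r^*>r$ such that $\sum_{m\le m^*}S_{n,m}=O((r^*)^{-n})$ and, for all $n$ and all $m\ge m^*$,*
$$\log S_{n,m}\le hn-(1-\eta)^3\big(\lambda nE(m)+\theta L(m)\big).$$

We first fix some parameters. Let $j_0$ be a large constant depending on $\eta$, and let $m\ge j_0$. For $0\le j\le m$, put
$$e_j=(1-\eta)E(\max(j,j_0)),\qquad z=r\big(1+(1-\eta)\kappa e_m\big),\qquad f_j=G(z,W(z)-e_j).$$
Since $e_j\ge e_m$, Lemma 3.2 applies to each $e_j$. So $f_j$ is finite and
$$\Delta_j:=1-c_1-qW-2c_2f_j\asymp e_j^\tau.\tag{5.1}$$
The lemma also shows that, by choosing $j_0$ large, we can make all the $f_j$ as close to $G(r,w)$ as we wish, uniformly in $m$. Put $f_{m+1}=f_m$. In this section, all weights are taken at $z$.

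Let $V$ be a finite set of variables. Call a formula *$V$-admissible* if each occurrence of an atom in it has the following property. The set formed by $V$ and the variables quantified above this occurrence has at most $m$ elements, and contains all the variables of the atom. Let $F_V$ be the weight of the $V$-admissible formulae. It is zero if $\operatorname{card}V>m$.

**Lemma 5.2.** *If $j_0$ is large enough and $\operatorname{card}V=j\le m$, then $F_V\le f_j$.*

*Proof.* Let $u$ be the weight of $V$, let $e=W-u$, and write $a(u)=A(z,T(z,u))$. Decomposing at the root gives
$$F_V=a(u)+(c_1+qu)F_V+c_2F_V^2+q\sum_{v\notin V}z^{|v|}F_{V\cup\{v\}}.$$
We argue by induction on a bound for the height of the formulae, for all $V$ at once. It is then enough to check that
$$a(u)+(c_1+qu)f_j+c_2f_j^2+qef_{j+1}\le f_j.$$
By the equation (2.1) for $f_j$, this is equivalent to
$$qe\,(f_{j+1}-f_j)\le a(W-e_j)-a(W-e).\tag{5.2}$$

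The set $V$ weighs at most as much as the $j$ shortest variables, and $z\ge r$. Hence $e\ge E(j)$, and so $e-e_j\ge\eta e$. The series $a(u)$ has non-negative coefficients and contains a term $z^\ell u^2$, which comes from equality. Since $W-e_j\ge w/2$ for large $j_0$, the right side of (5.2) is at least
$$z^\ell\big((W-e_j)^2-(W-e)^2\big)\ge\tfrac12r^\ell w\,\eta e.$$
So (5.2) holds as soon as the differences $f_{j+1}-f_j$ are small enough, which is the case for large $j_0$. ∎

*Proof of Proposition 5.1.* The constants below may depend on $\eta$ and $j_0$, but not on $m$ or $n$.

The sentences of binding depth at most $m$ are the $\varnothing$-admissible formulae. They have finite weight at $z>r$, by Lemma 5.2. Taking $m=m^*$ gives the first assertion, for any choice of $m^*\ge j_0$.

Now take a sentence of binding depth exactly $m$. Choose an atom with $m$ distinct variables quantified above it, and follow the path from the root to this atom. Let $x_1,\dots,x_m$ be these variables, in the order in which they are first quantified. Their first quantifiers cut the path into $m+1$ segments, numbered from $0$ to $m$.

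Each node of segment $j$ is a unary connective, a quantifier on one of $x_1,\dots,x_j$, or a binary connective whose other argument is $\{x_1,\dots,x_j\}$-admissible. By Lemma 5.2, the choices for one node have total weight at most $c_1+qW+2c_2f_j=1-\Delta_j$. So the choices for the whole segment weigh at most $1/\Delta_j$. The choices for the final atom weigh at most $f_m$. Therefore
$$S_{n,m}z^n\le f_m\,q^m\,Z_m\prod_{j=0}^m\Delta_j^{-1},\qquad Z_m=\sum_{x_1,\dots,x_m\text{ distinct}}z^{|x_1|+\dots+|x_m|}.$$
By (5.1), this gives
$$\log(S_{n,m}z^n)\le\log Z_m+\tau L(m)+O(m).\tag{5.3}$$

We claim that $\log Z_m\le-(1-o(1))L(m)$ as $m\to\infty$. Note that $z\to r$.

Suppose that $b\ge2$, and write $z=b^{-s}$. Then $s\to1/\gamma>1$ and $z^{|v_j|}\le j^{-s}$. Expanding the product below, we see that
$$\frac{m^{sm}Z_m}{m!}\le\prod_{j\ge1}\big(1+(m/j)^s\big)\le\exp\Big(m\int_0^\infty\ln(1+x^{-s})\,dx\Big)=2^{O(m)}.$$
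Thus $\log Z_m\le-(s-1)m\log m+O(m)$, and the claim follows from (3.6).

Suppose that $b=1$. The $j$-th smallest of $m$ distinct indices is at least $j$. So $Z_m\le m!\prod_{j=1}^m\frac{z^{j+1}}{1-z}$, and the claim again follows from (3.6).

As $L(m)/m\to\infty$, the right side of (5.3) is at most $-(1-\eta)^3\theta L(m)$ for large $m$. Also, for large $m$,
$$\log(1/z)=h-\log\big(1+(1-\eta)^2\kappa E(m)\big)\le h-(1-\eta)^3\lambda E(m).$$
These two bounds give the second assertion. ∎

## 6. The complexity of theorems

It remains to optimize the number of bound variables, and to pass from counting to complexity.

*Proof of Theorem 3.3.* We first prove (3.4) for $b\ge2$. Let $K$ attain the minimum in (3.2). Then $m_K\asymp(n/\log n)^\gamma$ and $n\varepsilon_K/m_K\asymp\log n$. By (3.6), we have $L(m_K)\sim(1-\gamma)b^K\log n$. Proposition 4.1 thus gives the lower bound.

For the upper bound, let
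$$\Phi_n(m)=\lambda nE(m)+\theta(1-\gamma)(m+1)\log n.$$
This function is convex, and it is affine on each interval $[m_k,m_{k+1}]$. Its value at $m_k$ is the $k$-th term in (3.2). Hence $\min_m\Phi_n(m)=\Lambda(n)$.

Fix a small $\eta>0$. If $m\le n^{\gamma(1-\eta)}$, then $nE(m)/\Lambda(n)\to\infty$, uniformly in $m\ge1$. For larger $m$, (3.6) gives
$$L(m)\ge(1-\eta-o(1))(1-\gamma)(m+1)\log n.$$
Since $\eta$ is arbitrary, Proposition 5.1 shows that, uniformly in $m$,
$$\log S_{n,m}\le hn-(1-o(1))\min\{\Phi_n(m),2\Lambda(n)\}.\tag{6.1}$$
Summing over $m\le n$ gives the upper bound in (3.4).

Now let $b=1$. Take the largest $K$ with $n\varepsilon_K\ge(\log n)^{3/2}$. Then $K\sim(\log n)/h$, so that $n\varepsilon_K/K\to\infty$, $n\varepsilon_K=o(\Lambda(n))$ and $\theta L(K)\sim\Lambda(n)$. Proposition 4.1 gives the lower bound.

If $m\le(1-\eta)(\log n)/h$, then $nE(m)\ge wn^\eta$. For larger $m$, we have $\theta L(m)\ge((1-\eta)^2-o(1))\Lambda(n)$. Proposition 5.1 gives the upper bound, and (3.4) is proved.

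We turn to complexity. The set of sentences is decidable, so a sentence is described by its length and its rank among the sentences of this length. Thus every sentence $x$ of length $n$ satisfies
$$H_2(g(x))\le\log S_n+O(\log n).$$

Conversely, for every sentence $y$, the disjunction of $\forall v_1(v_1=v_1)$ and $y$ is logically valid. It has length $|y|+\ell$ for a constant $\ell$. So there are at least $S_{n-\ell}$ theorems of length $n$. Fewer than $2S_{n-\ell}/n$ of them have complexity at most $\log S_{n-\ell}-\log n$. Since $\Lambda(n-\ell)\sim\Lambda(n)$ and $\log n=o(\Lambda(n))$, both remaining assertions follow from (3.4). ∎

The oscillation of $\Psi$ can be seen in the theorems themselves. For most lengths, their binding depth is close to a power of $b$.

**Corollary 6.1.** *Let $b\ge2$. There is a real $x_0$ with the following property. Let $n\to\infty$ in such a way that $h^{-1}\log(n/\log n)$ stays at distance bounded below from $x_0+\mathbb Z$, and let $K$ attain the minimum in (3.2). Then, for every $\eta>0$, the fraction of the theorems of length $n$ whose binding depth lies between $(1-\eta)b^K$ and $(1+\eta)b^K$ tends to 1.*

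*Proof.* The function $\psi(y+1)-\psi(y)$ is strictly increasing and has exactly one zero, which we call $-x_0$. The minimum defining $\Psi(x)$ is attained twice only for $x\in x_0+\mathbb Z$. By compactness, the hypothesis therefore gives $\Phi_n(m_{K\pm1})\ge(1+c)\Lambda(n)$ for a constant $c>0$.

Since $\Phi_n$ is convex and affine between consecutive $m_k$, there is $c'>0$ such that $\Phi_n(m)\ge(1+c')\Lambda(n)$ for all $m$ outside the announced range and all large $n$. By (6.1), the sentences with such a depth are negligible compared with $S_{n-\ell}$, which is a lower bound on the number of theorems. ∎

The term $\Lambda$ is due to the absence of free variables. The number of all formulae of length $n$ is at most $G(r,w)r^{-n}$. It is at least $r^{-n}n^{-C}$, by letting $k\to\infty$ in Lemma 4.2. So the maximal complexity of a well-formed formula is $hn+O(\log n)$, and the same holds for theorems if they are allowed to have free variables.

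## 7. Consequences for acceptable measures

In this section, the syntax contains the language of arithmetic. Following [4], a computable *witness* $\hat\rho:\mathbb N\times\mathbb N\to\mathbb Q$ defines the measures $\rho_g(x)=\hat\rho(H_2(g(x)),|x|)$. We call the witness *acceptable* if the following conditions hold for every $g$.

1. The measure $\rho_g$ is bounded above on the theorems of each sound, computably axiomatized theory strong enough to formalize arithmetic.
2. For every $N$, the fraction of the strings $x\in X_i^n$ with $\rho_g(x)\le N$ tends to zero.
3. For every Gödel numbering $g'$, the difference $\rho_g-\rho_{g'}$ is bounded.

The measure $\delta$ subtracts $n\log i$ from the complexity. Theorem 3.3 tells us how little one may subtract instead.

**Proposition 7.1.** *Let $f:\mathbb N\to\mathbb Q$ be computable, with $f(n)\le n\log i+O(1)$, and put*
$$\mu=\liminf_{n\to\infty}\frac{f(n)-hn}{\Lambda(n)}.$$
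*The witness $\hat\rho(x,y)=x-f(y)$ is acceptable if $\mu>-1$. It is not acceptable if $\mu<-1$.*

*Proof.* By (3.5), the maximum of $\rho_g$ on the theorems of length $n$ is $hn-f(n)-(1+o(1))\Lambda(n)$. So condition 1 holds if $\mu>-1$ and fails if $\mu<-1$.

Condition 3 holds because $H_2(g(x))-H_2(g'(x))$ is bounded. Condition 2 is essentially [2, Proposition 5.1]. Indeed, suppose that $a_n$ strings of length $n$ satisfy $\rho_g(x)\le N$. Each has $H_2(g(x))\le n\log i+O(1)$, so $\sum_na_ni^{-n}$ converges and its terms tend to zero. ∎

We can now settle the linear witnesses of [4, Proposition 6.2].

**Corollary 7.2.** *Let $a>0$, $a'$ and $\epsilon$ be reals such that*
$$\hat\rho(x,y)=\lfloor a(x-\epsilon y\log i)+a'\rfloor$$
*is computable. This witness is acceptable if and only if $h/\log i\le\epsilon\le1$.*

*Proof.* The three conditions are unaffected by positive scaling and by bounded changes. Their verification above works for any real-valued $f$, and we apply it to $f(n)=\epsilon n\log i$.

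For $\epsilon\le1$, we have $\mu\ge0$ if $\epsilon\log i\ge h$, and $\mu=-\infty$ otherwise. For $\epsilon>1$, condition 2 fails, because every string of length $n$ satisfies $H_2(g(x))\le n\log i+O(\log n)$. ∎

In [4], the condition $1/2\le\epsilon\le1$ is stated as necessary. It is not necessary in Example 3.4, where $\epsilon=2/5$ is acceptable. It is not sufficient in Example 3.5, where $\epsilon=1/2$ is not acceptable.

## 8. Concluding remarks

For every syntax of Definition 2.1, we have replaced the bounds (1.1) by an estimate that is sharp in its first two terms. The estimate is the same for the valid sentences and for all sentences. At this precision, the compressibility of theorems is therefore entirely due to grammar and to the binding of variables, and gives no information on provability.

Several questions are left open.

- What is the next term in (3.5)? It is needed to decide the boundary case $\mu=-1$ of Proposition 7.1.
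- What happens if vacuous quantifiers are forbidden? The entropy may then change, and our padding argument no longer applies.
- What is the second term for De Bruijn indices written in binary? There, a new binder does not have to spell out a name, so the cost $L(m)$ should take a different form.
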